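# When Is the Wild Cluster Bootstrap Valid with Unignorably Large Clusters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wild cluster bootstrap is inconsistent when some clusters are unignorably large, but an inconsistent bootstrap can still yield a valid test. We derive a necessary and sufficient condition for the test to be valid: winsorizing the cluster scores must create only a negligible bias. No domain of attraction is assumed. If the condition holds, the test is asymptotically exact at every level. If it fails, the asymptotic size at nominal level $a$ is $a^{\kappa+o(1)}$ as $a\downarrow0$, with an exponent $\kappa<1$ that we determine exactly. For scores attracted to a non-Gaussian stable law with finite mean, the test is valid if and only if the two tails are balanced. We also show that the sign-flip test underlying the method is never asymptotically conservative on average over levels, for any non-degenerate score distribution with mean zero.

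## 1 Introduction

The wild cluster bootstrap (WCB) of Cameron, Gelbach, and Miller (2008) is the usual recommendation when cluster-robust (CR) standard errors are in doubt, particularly when cluster sizes are very unequal. It multiplies the residuals of each cluster by a random sign and recomputes the $t$-statistic.

Chiang, Sasaki, and Wang (2025), henceforth CSW, study randomly sampled clusters whose scores are attracted to a stable law of index $\alpha\in(1,2]$. They report evidence of $\alpha<2$ in most of the articles they examine. In that case the $t$-statistic is not asymptotically normal, and they prove that the WCB is inconsistent: the bootstrap distribution remains random in the limit.

Inconsistency does not tell us how often the test rejects. With symmetric scores, flipping signs gives a randomization test, which is valid however heavy the tails are. We therefore ask for which score distributions the WCB controls size, and how badly it fails for the others. We obtain three answers.

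First, there are only two possibilities (Theorem 1). Either the test is asymptotically exact at all levels, or the ratio of true to nominal size diverges as the level decreases. One condition on the winsorized score separates them.

Second, we find the exact power of the nominal level that governs the size (Theorem 2). In the setting of CSW with $\alpha<2$, it solves an explicit equation in $\alpha$ and the tail balance parameter $p$, and it equals one only at $p=1/2$ (Theorem 3).

Third, the over-rejection averaged over levels is asymptotically a squared measure of asymmetry (Theorem 4). This identity needs no tail condition beyond a zero mean. It shows that the sign-flip test controls size at all levels if and only if the sum of the scores is asymptotically symmetric.

**Relation to the Literature:** Mammen (1992) shows that *consistency* of the wild bootstrap for linear statistics is equivalent to asymptotic normality. Giné, Götze, and Mason (1997) characterize asymptotic normality of the $t$-statistic. For *validity* of the wild bootstrap test, the results we know give sufficient conditions of two kinds. One kind makes each cluster negligible (Djogbenou, MacKinnon, and Nielsen, 2019). The other assumes exact or limiting symmetry of each cluster's contribution (Canay, Romano, and Shaikh, 2017; Canay, Santos, and Shaikh, 2021). Toulis (2019) and Halkiewicz (2026) give results of both kinds.

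The closest work is Cavaliere, Georgiev, and Taylor (2013), who justify a wild bootstrap for an infinite-variance mean under symmetry assumptions. The sufficiency of $p=1/2$ in Theorem 3 extends their result. Cavaliere and Georgiev (2020) develop general sufficient conditions for validity under random bootstrap limits. Our contributions are the converse, the characterization outside domains of attraction, and the magnitude of the distortion.

Several ingredients have antecedents. The product in (3.1) below is a known e-value for symmetry (see Vovk and Wang, 2024). Our exponent is analogous to the moderate deviation rates of self-normalized sums in Shao (1997) and Jing, Shao, and Zhou (2008), where the critical values are not random. Theorem 4 combines the half-sample viewpoint of Hartigan (1969) with a variant of an identity that Lehmann (1951) used for the two-sample problem.

## 2 The Model

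Consider the regression $Y_g=X_g\theta+U_g$ for clusters $g=1,\dots,G$, where cluster $g$ has $N_g$ rows. Write $H_g=X_g'X_g$, $S_g=X_g'U_g$, and $H=\sum_gH_g$. We test a true null hypothesis on $\delta=r'\theta$, where $\|r\|=1$. With $\hat\theta$ the OLS estimator, the CR $t$-statistic is
$$
T=\frac{r'(\hat\theta-\theta)}{\hat\sigma},\qquad \hat\sigma^2=\sum_{g=1}^G(r'H^{-1}\hat S_g)^2,\qquad \hat S_g=X_g'(Y_g-X_g\hat\theta).
$$

Let $\tilde\theta$ be either the null-restricted OLS estimator or $\hat\theta$. Our results cover both choices. Let $w_1,\dots,w_G$ be i.i.d. Rademacher signs, independent of the data, and set
$$Y_g^*=X_g\tilde\theta+w_g(Y_g-X_g\tilde\theta).$$
Compute $\hat\theta^*$ and $\hat\sigma^*$ from these outcomes, and let $T^*=r'(\hat\theta^*-\tilde\theta)/\hat\sigma^*$. Writing $P^*$ for probability given the data, define
$$
\hat q_G=P^*(|T^*|\ge|T|),\qquad R_G(a)=P(\hat q_G\le a),\qquad \overline R(a)=\limsup_{G\to\infty}R_G(a).
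$$
These are the WCB $p$-value, the rejection probability at level $a$, and the asymptotic size. The data-generating process is fixed throughout.

**Assumption 1.** The pairs $(H_g,S_g)$ are i.i.d., and the following hold.

(i) For some constants $d_G>0$ and a positive definite $Q$, we have $H/d_G\to_pQ$ and $\max_g\|H_g\|/d_G\to_p0$.

(ii) With $v=Q^{-1}r$, the score $\xi_g=v'S_g$ is not almost surely zero, and
$$\limsup_{x\to\infty}\frac{x^2P(|\xi_g|>x)}{\mathbb E[\xi_g^2\mathbf 1\{|\xi_g|\le x\}]}<\infty .$$

(iii) With $V_G^2=\sum_g\xi_g^2$, we have $\|\sum_gS_g\|+(\sum_g\|S_g\|^2)^{1/2}=O_p(V_G)$.

Part (i) holds with $d_G=G$ if $\mathbb E[H_g]$ is finite and positive definite. It also allows cluster sizes that follow Zipf's law. Part (ii) is Feller's condition for stochastic compactness. It covers every stable domain of attraction, as well as tails that oscillate between two multiples of a power. Part (iii) requires a tight self-normalized sum and rules out nuisance directions of the score that dominate $\xi_g$.

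With one regressor, the assumption of CSW implies ours. With several regressors, it does so if $\|S_g\|$ is no heavier-tailed than $\xi_g$, in the sense made precise in Appendix A.2.

We write $\xi$ for a generic score and define
$$\psi(y)=\max\{-1,\min\{y,1\}\},\qquad h(x)=\mathbb E[\psi(\xi/x)^2].$$
Thus $x\psi(\xi/x)$ is the score winsorized at $\pm x$.

## 3 Size of the Wild Cluster Bootstrap

### 3.1 Heuristic Discussions

Studentization and nuisance parameters turn out not to matter. The WCB $p$-value is asymptotically equivalent to the sign-flip $p$-value
$$q_G=P^*\Big(\Big|\sum_gw_g\xi_g\Big|\ge\Big|\sum_g\xi_g\Big|\Big).$$
On a logarithmic scale, $1/q_G$ is close to the maximum over $t$ of
$$
\prod_{g=1}^G\{1+\tanh(t\xi_g)\}.\tag{3.1}
$$

This product is the wealth of a gambler who bets on the sign of each score in turn. If the bets are fair, the wealth reaches $1/a$ with probability at most $a$. The bets at $t$ and $-t$ have opposite expected gains, so one of them is favorable unless both are fair. This suggests that asymmetry can only make small $p$-values too frequent.

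With mean zero and finite variance, the expected gain $\mathbb E\tanh(t\xi)$ is negligible relative to the variance of the bet as $t\to0$. With unignorably large clusters, the two can have the same order.

### 3.2 Formal Theory

**Theorem 1 (Necessary and sufficient condition).** *Under Assumption 1, the following are equivalent.*

*(a) $R_G(a)\to a$ for every $a\in(0,1)$.*

*(b) $\liminf_{a\downarrow0}\overline R(a)/a<\infty$.*

*(c) The winsorized score satisfies*
$$
\frac{\mathbb E[\psi(\xi/x)]}{\mathbb E[\psi(\xi/x)^2]}\to0\qquad\text{as }x\to\infty.\tag{3.2}
$$

Appendix B.3 contains the proof. Statement (b) only asks for size control up to a constant factor along some sequence of small levels. Even this weak requirement forces exactness at all levels.

To measure the failure when (3.2) does not hold, let $M_t(k)=\mathbb E[\{1+\tanh(t\xi)\}^k]$ and
$$
\kappa=\sup\{k\ge0:\ M_t(k)\le1\text{ for all }t\text{ in some neighborhood of }0\}.
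$$

**Theorem 2 (The size exponent).** *Under Assumption 1, $\kappa\in[0,1]$ and*
$$
\lim_{a\downarrow0}\frac{\log\overline R(a)}{\log a}=\kappa.\tag{3.3}
$$
*Moreover, $\kappa=1$ if and only if (3.2) holds.*

The proof is in Appendices B.2 and B.3. We now specialize to the stable case. For $\alpha<2$, let $p=\lim_{x\to\infty}P(\xi>x)/P(|\xi|>x)$.

**Theorem 3 (Stable domains of attraction).** *Suppose that Assumption 1 holds, that $\mathbb E\xi=0$, and that $\xi$ is attracted to a stable law of index $\alpha\in(1,2]$. Then the WCB is asymptotically exact at all levels if and only if $\alpha=2$ or $p=1/2$.*

*If $\alpha<2$, then $\kappa$ is the unique solution $k\in(0,1]$ of*
$$
\int_0^\infty\frac{\sinh((1-k)y)}{\cosh^{1+k}y}\,\frac{dy}{y^{\alpha}}
=|2p-1|\int_0^\infty\Big(1-\frac{\cosh((1-k)y)}{\cosh^{1+k}y}\Big)\frac{dy}{y^{\alpha}},\tag{3.4}
$$
*and (3.3) also holds with $\liminf_GR_G(a)$ in place of $\overline R(a)$. The exponent is strictly decreasing in $|2p-1|$. For fixed $p\ne1/2$, it is strictly increasing in $\alpha$, with limits $0$ as $\alpha\downarrow1$ and $1$ as $\alpha\uparrow2$.*

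See Appendix B.4 for the proof. At $\alpha=1.5$, numerical quadrature gives $\kappa\approx0.51$ for $p=0.75$ and $\kappa\approx0.27$ for $p=1$.

**Practical Implication:** Evidence that $\alpha<2$ is not by itself evidence against a WCB test. What matters is whether the largest scores are as often positive as negative. If they are not, very small WCB $p$-values overstate significance by a power. ▲

**Remark 1 (A single prescribed level).** When (3.2) fails, these results establish over-rejection at all sufficiently small levels. They do not determine the sign of the distortion at one prescribed level, such as 0.05, for every distribution. Nor is $a^\kappa$ a numerical approximation to the size, since (3.3) ignores factors of smaller order than a power. ▲

## 4 Average Over-Rejection without Tail Conditions

We now drop Assumption 1 and study $q_G$ directly. With one regressor, $q_G$ is exactly the $p$-value of the unstudentized, null-restricted WCB. Define
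$$\Sigma_n=\xi_1+\dots+\xi_n,\qquad \Delta_n(x)=P(\Sigma_n>x)-P(\Sigma_n<-x),\quad x\ge0 .$$

**Theorem 4 (Never conservative on average).** *Let the $\xi_g$ be i.i.d. and non-degenerate with mean zero. Then, with $n=\lfloor G/4\rfloor$,*
$$
\int_0^1\{P(q_G\le a)-a\}\,da=\tfrac12\Delta_{\lfloor G/2\rfloor}(0)^2+o(1),\tag{4.1}
$$
$$
\int_0^1(1-a)\{P(q_G\le a)-a\}\,da=\mathbb E\big[\Delta_n(|\Sigma_n|)^2\big]+o(1).\tag{4.2}
$$
*Furthermore, the following are equivalent.*

*(a) $\limsup_GP(q_G\le a)\le a$ for every $a\in(0,1)$.*

*(b) $P(q_G\le a)\to a$ for every $a\in(0,1)$.*

*(c) $\sup_{x\ge0}|\Delta_G(x)|\to0$.*

Appendix B.5 gives the proof. The left sides of (4.1) and (4.2) depend only on the first two moments of $q_G$. If Assumption 1 also holds, Lemma 2 below therefore allows us to replace $P(q_G\le a)$ by $R_G(a)$. In the setting of Theorem 3 with $\alpha<2$, Lemma 5(c) then yields
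$$
\lim_{G\to\infty}\int_0^1\{R_G(a)-a\}\,da=\frac{2}{\pi^2\alpha^2}\arctan^2\Big((2p-1)\tan\frac{\pi\alpha}2\Big).
$$
For $p\ne1/2$, the right side tends to $1/2$ as $\alpha\downarrow1$, so $\lim_G\mathbb E\hat q_G\to0$. By Markov's inequality, the asymptotic size at every fixed level then tends to one.

## 5 Two Illustrations

The calculations for this section are in Appendix A.3.

**Cluster-level treatment.** Regress on a constant and a cluster-level dummy that equals one with probability $\lambda\in(0,1)$, independently of $(N_g,U_g)$. Suppose that $\mathbb EN_g<\infty$, and that $\sum_iU_{gi}$ has mean zero and is attracted to a stable law with index $\alpha\in(1,2)$ and tail balance $p_U$. Then
$$
2p-1=(2p_U-1)\,\frac{(1-\lambda)^{\alpha-1}-\lambda^{\alpha-1}}{(1-\lambda)^{\alpha-1}+\lambda^{\alpha-1}}.\tag{5.1}
$$
If $p_U\ne1/2$, the WCB test of the treatment coefficient is valid at all levels if and only if $\lambda=1/2$.

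**Perfect dependence and Zipf's law.** Following the heuristic example of CSW, let $X_{gi}=1$ and $U_{gi}=Z_g$. Take $Z_g$ bounded, non-degenerate, centered, and independent of $N_g$. Suppose that $P(N_g>x)\sim cx^{-\alpha}$. The WCB is valid at all levels if and only if
$$
\mathbb E\big[|Z_g|^\alpha\operatorname{sgn}Z_g\big]=0\quad\text{for }1<\alpha<2,\qquad\quad \mathbb E\big[Z_g\log|Z_g|\big]=0\quad\text{for }\alpha=1 .
$$
The second case is Zipf's law, which lies outside the assumption of CSW. There the tails are always balanced, because $\mathbb EZ_g=0$, yet (3.2) can fail.

## 6 Summary

With unignorably large clusters, the validity of the wild cluster bootstrap is decided by the bias of the winsorized score. A negligible bias makes the test asymptotically exact even though the bootstrap is inconsistent. Any other bias turns a small nominal level $a$ into a size of $a^{\kappa+o(1)}$ with $\kappa<1$. These results concern Rademacher weights and a single restriction. Other weights, joint hypotheses, and the fixed-level question in Remark 1 are not settled here.

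# Appendix

## A Omitted Details

### A.1 Consequences of Feller's Condition

The function $h$ is continuous, positive, and non-increasing, and it vanishes at infinity. For large $G$, choose $A_G$ with $Gh(A_G)=1$. Then $A_G\to\infty$.

**Lemma 1.** *Under Assumption 1(ii), there are $\gamma\in(0,2]$ and $x_0>0$ such that, for $x\ge x_0$,*
$$x^{-2}\mathbb E[\xi^2\mathbf 1\{|\xi|\le x\}]\ge\gamma h(x)/2 .\tag{A.1}$$
*For any such $\gamma$ and all $y\ge x\ge x_0$,*
$$(x/y)^2h(x)\le h(y)\le(x/y)^\gamma h(x),\tag{A.2}$$
*and the first inequality holds for all $y\ge x>0$. Both $V_G/A_G$ and $A_G/V_G$ are $O_p(1)$.*

*Proof.* The left side of (A.1) equals $h(x)-P(|\xi|>x)$, so (A.1) restates the assumption. The function $F(x)=x^2h(x)=\int_0^x2sP(|\xi|>s)\,ds$ is non-decreasing. By (A.1), $F'(x)\le(2-\gamma)F(x)/x$ for almost every $x\ge x_0$. This gives (A.2).

For $B\ge1$ and large $G$,
$$P(V_G>BA_G)\le\mathbb E\min\{V_G^2/(BA_G)^2,1\}\le Gh(BA_G)\le B^{-\gamma}.$$
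If $V_G\le A_G/B$, then $\sum_g\psi(B\xi_g/A_G)^2\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, Markov's inequality bounds the probability of this event by $\exp\{1-Gh(A_G/B)/2\}$. For large $G$, this is at most $\exp(1-B^\gamma/2)$. ∎

### A.2 Sufficient Conditions for Assumption 1

Suppose that $\xi$ is attracted to a stable law of index $\alpha\in(1,2]$. By Lemma 5(a,b), $P(|\xi|>x)/h(x)\to1-\alpha/2$. Hence part (ii) holds, and Lemma 1 applies with any $\gamma\in(1,\alpha)$.

Suppose also that $\mathbb ES_g=0$ and
$$h_S(x):=\mathbb E\min\{\|S_g\|^2/x^2,1\}=O(h(x)).$$
This bound is automatic with one regressor or with $\mathbb E\|S_g\|^2<\infty$. The argument of Lemma 1 gives $\sum_g\|S_g\|^2=O_p(A_G^2)$. Splitting each score at $\|S_g\|=A_G$ and centering both parts gives
$$
\mathbb E\Big\|\sum_gS_g\Big\|\le A_G\sqrt{Gh_S(A_G)}+2G\Big\{A_Gh_S(A_G)+\int_{A_G}^\infty h_S(x)\,dx\Big\}=O(A_G),
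$$
by (A.2) and $\gamma>1$. Since $A_G=O_p(V_G)$, part (iii) follows.

### A.3 Details of Section 5

In the first example, $\xi_g$ is a positive multiple of the centered dummy times $\sum_iU_{gi}$. Treated clusters contribute to its tail with weight $\lambda(1-\lambda)^\alpha$. Untreated clusters contribute with weight $(1-\lambda)\lambda^\alpha$ and the opposite sign. This gives (5.1), and Appendix A.2 applies.

In the second example, rescale so that $\xi=NZ$. Since $P(N>s)\le Cs^{-\alpha}$ for all $s>0$, dominated convergence gives $x^\alpha P(\pm\xi>x)\to c\,\mathbb E[(\pm Z)_+^\alpha]$. For $\alpha\in(1,2)$, apply Theorem 3.

For $\alpha=1$, we have $xh(x)\to2c\,\mathbb E|Z|$. Put $I(x)=\int_0^xP(N>s)\,ds$. Using $\mathbb EZ=0$ and dominated convergence,
$$
x\,\mathbb E\psi(\xi/x)=\mathbb E\big[Z\{I(x/|Z|)-I(x)\};\,Z\ne0\big]\to-c\,\mathbb E[Z\log|Z|].
$$
Thus (3.2) is the stated condition.

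It remains to check Assumption 1 for $\alpha=1$. Part (i) holds with $d_G=G\log G$, by the weak law for truncated sums and $\max_gN_g=O_p(G)$. Part (ii) holds because $P(|\xi|>x)/h(x)\to1/2$. For part (iii), fix $B$. The sum $\sum_g\psi(\xi_g/(BG))$ has bounded mean and variance, and it equals $\Sigma_G/(BG)$ outside an event of probability $O(1/B)$. Hence $\Sigma_G=O_p(G)$, and $G\asymp A_G=O_p(V_G)$.

## B Mathematical Proofs

Theorem 1 uses (3.3), so we prove that formula first, after a reduction to sign flips.

### B.1 Reduction to Sign Flips

Let $w^1,w^2,\dots$ be independent copies of the vector of bootstrap signs, with $w^1=w$. Put $D_0=\sum_g\xi_g/A_G$ and $D_j=\sum_gw^j_g\xi_g/A_G$. Let $\varphi$ be the characteristic function of $\xi$.

**Lemma 2.** *Under Assumption 1, each $D_j$ is tight. Every subsequential limit law of $(D_0,D_1)$ gives probability zero to $\{|D_0|=|D_1|\}$. Moreover, $\mathbb E|\hat q_G-q_G|\to0$.*

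*Proof.* **Step 1.** Tightness follows from $V_G=O_p(A_G)$, using Assumption 1(iii) for $D_0$ and the conditional Chebyshev inequality for the other $D_j$.

Each of $D_0\pm D_1$ has characteristic function $[\{1+\varphi(2u/A_G)\}/2]^G$. We have $|(1+\varphi)/2|^2\le1-(1-\operatorname{Re}\varphi)/2$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$, (A.1) gives $1-\operatorname{Re}\varphi(1/x)\ge\gamma h(x)/6$ for $x\ge x_0$. By (A.2), for fixed $|u|\ge1/2$ and large $G$, the characteristic function has modulus at most $\exp(-\gamma|2u|^\gamma/24)$. This bound is integrable, so every subsequential limit of $D_0\pm D_1$ has a density.

**Step 2.** Let $\hat v=d_GH^{-1}r$, so that $\hat v\to_pv$. We have $\hat\theta-\theta=O_p(V_G/d_G)$. The restricted estimator equals $\hat\theta-\hat v\,r'(\hat\theta-\theta)/(r'\hat v)$, so $\tilde\theta-\theta$ has the same order. Also,
$$\sum_g\|H_g\|^2\le\max_g\|H_g\|\cdot\operatorname{tr}H=o_p(d_G^2).$$
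Therefore $\tilde S_g=S_g-H_g(\tilde\theta-\theta)$ satisfies $\sum_g\|\tilde S_g-S_g\|^2=o_p(V_G^2)$. The conditional Chebyshev inequality gives
$$\sum_gw_g\tilde S_g=\sum_gw_gS_g+o_p(V_G)=O_p(V_G).$$

It follows that $\hat\theta^*-\tilde\theta=H^{-1}\sum_gw_g\tilde S_g=O_p(V_G/d_G)$. The bootstrap residual scores $\hat S_g^*=w_g\tilde S_g-H_g(\hat\theta^*-\tilde\theta)$ then satisfy $\sum_g\|\hat S_g^*-w_gS_g\|^2=o_p(V_G^2)$. Hence
$$
T^*=\frac{\hat v'\sum_gw_g\tilde S_g}{\{\sum_g(\hat v'\hat S_g^*)^2\}^{1/2}}=\frac{\sum_gw_g\xi_g}{V_G}+o_p(1).
$$
In the same way, $T=\sum_g\xi_g/V_G+o_p(1)$. Thus $(V_G/A_G)(T,T^*)=(D_0,D_1)+o_p(1)$. By Step 1, the indicators of $\{|T^*|\ge|T|\}$ and $\{|D_1|\ge|D_0|\}$ agree with probability tending to one. Taking conditional expectations completes the proof. ∎

### B.2 Proof of (3.3)

Lemma 2 gives $P(q_G\le a/2)-o(1)\le R_G(a)\le P(q_G\le2a)+o(1)$, so it suffices to treat $q_G$. Define
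$$
\Lambda(t)=\sum_g\log\cosh(t\xi_g),\qquad L(t)=t\Sigma_G-\Lambda(t),\qquad K(t)=t\Lambda'(t)-\Lambda(t).
$$
Then $e^{L(t)}$ is the product (3.1), and $L$ is concave with $L(0)=0$. The one-sided $p$-values $q^\pm=P^*(\sum_gw_g\xi_g\ge\pm\Sigma_G)$ satisfy
$$\min\{q^+,q^-\}\le q_G\le2\min\{q^+,q^-\}.$$

**Lemma 3.** *For every real $t$, $q_G\le2e^{-L(t)}$. If $t>0$, $K=K(t)>0$, and $L(t)\le K-2\sqrt K$, then $q^+\ge\frac12e^{-K-2\sqrt K}$.*

*Proof.* For $t>0$, let $Z=t\sum_gw_g\xi_g-\Lambda(t)$. Then $\mathbb E^*e^Z=1$, so $q^+=P^*(Z\ge L(t))\le e^{-L(t)}$. For $t<0$, use $q^-$ instead.

Under the probability $e^Z\,dP^*$, the variable $Z$ has mean $K$ and variance $\sum_g(t\xi_g)^2\operatorname{sech}^2(t\xi_g)$. This variance is at most $2K$, because
$$y\tanh y-\log\cosh y=\int_0^{|y|}u\operatorname{sech}^2u\,du\ge\tfrac12y^2\operatorname{sech}^2y .$$
Hence $\{|Z-K|\le2\sqrt K\}$ has tilted probability at least $1/2$, and so has $P^*$-probability at least $\frac12e^{-K-2\sqrt K}$. This event is contained in $\{Z\ge L(t)\}$. ∎

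We use two elementary inequalities. For $0<k<k'\le1$ there is $c>0$ such that, for all $|\tau|\le1$,
$$
(1+\tau)^k\le1+\frac k{k'}\{(1+\tau)^{k'}-1\}-c\tau^2,\tag{B.1}
$$
$$
(1+\tau)^k\ge1+k\tau-(1-k)\tau^2.\tag{B.2}
$$
For (B.1), consider the gap between the two sides when $c=0$. It is continuous, positive for $\tau\ne0$ by strict concavity of $y^{k/k'}$, and asymptotic to $k(k'-k)\tau^2/2$ at zero. Inequality (B.2) follows from the binomial series and $\sum_{j\ge2}|\binom kj|=1-k$.

Write $b(t)=\mathbb E\tanh^2(t\xi)$, so that $h(1/|t|)/2\le b(t)\le h(1/|t|)$. By Jensen's inequality, $M_t(k')\le1$ implies $M_t(k)\le1$ for $0\le k\le k'$. For $k>1$ and $t\ne0$, strict convexity gives $M_t(k)+M_{-t}(k)>2$. Hence $\kappa\in[0,1]$.

**Step 1 (lower bound on the size).** Fix $k\in(\kappa,2)$. There are $t_n\to0$ with $M_{t_n}(k)>1$. Consider any $t$ with $M_t(k)>1$. Let $y_g=\{1+\tanh(t\xi_g)\}^k\in(0,4)$, and let $\tilde P$ reweight the law of each cluster by $y_g/M_t(k)$. On $(0,4)$,
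$$y\log y\ge(y-1)+(y-1)^2/8,\qquad y\log^2y\le(y-1)^2 .$$
Since $\mathbb Ey_g>1$, under $\tilde P$ the variable $\log y_g$ has a mean $\eta(t)>0$ and variance at most $8\eta(t)$. By bounded convergence, $\eta$ is continuous and $\eta(t)\to0$ as $t\to0$.

Define $\ell$ by $\ell-5\sqrt\ell=k\log(2/a)$. Take $t=t_n$ and $G=G_n=\lceil\ell/\eta(t_n)\rceil\to\infty$. Under $\tilde P$, the sum $kL(t)=\sum_g\log y_g$ has mean $\ell+o(1)$ and variance at most $8\ell+o(1)$. The event $E=\{|kL(t)-\ell|\le5\sqrt\ell\}$ thus has $\tilde P(E)\ge1/2$ for large $n$. On $E$, Lemma 3 gives $q_G\le a$. Therefore
$$
P(q_G\le a)\ge M_t(k)^G\,\tilde{\mathbb E}\big[e^{-kL(t)}\mathbf 1_E\big]\ge\tfrac12e^{-\ell-5\sqrt\ell}.
$$
The right side is $a^{k+o(1)}$ as $a\downarrow0$. Letting $k\downarrow\kappa$ shows that the limit superior in (3.3) is at most $\kappa$. This settles the case $\kappa=0$.

**Step 2 (a maximal inequality).** Let $0<k<k'<\kappa$. Choose $t_0\in(0,1/x_0]$ with $M_t(k')\le1$ for $|t|\le t_0$. For $0<t\le t_0$, (B.1) gives $M_t(k)\le1-cb(t)$, so
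$$P(L(t)\ge z)\le e^{-kz}e^{-cGb(t)}.$$
We need a second bound for small $Gb(t)$. Since $M_t(k)\le1$ and $M_{\pm t}(k/2)\le1$,
$$
\mathbb E(e^{kL(t)/2}-1)^2\le2\{1-M_t(k/2)^G\}\le2G\{2-M_t(k/2)-M_{-t}(k/2)\}\le4Gb(t),
$$
where the last step uses (B.2). Thus $P(L(t)\ge z)\le16Gb(t)e^{-kz}$ whenever $e^{kz/2}\ge2$.

Fix $s\in(0,1)$, and put $t_j=s^jt_0$ and $u_j=Gh(1/t_j)$. By (A.2), $u_{j+1}\le s^\gamma u_j$. Treating $u_j\le1$ and $u_j>1$ separately and summing geometric series, we obtain
$$\sum_{j\ge1}\min\{16u_j,e^{-cu_j/2}\}\le\frac{16+2/c}{1-s^\gamma}=:C .$$
If $L(t)\ge z>0$ for some $t\in(t_j,t_{j-1}]$, concavity gives $L(t_j)\ge sz$. Hence, for all $G$ and all $z$ with $e^{skz/2}\ge2$,
$$
P\big(L(t)\ge z\text{ for some }t\in(0,t_0]\big)\le Ce^{-skz}.\tag{B.3}
$$

**Step 3 (upper bound on the size).** For small $a$, define $K_a>0$ by $\frac12e^{-K_a-2\sqrt{K_a}}=2a$. The function $K$ is continuous with $K(0)=0$, and $K(t_0)\to\infty$ almost surely by the law of large numbers. With probability tending to one, some $t\in(0,t_0]$ therefore satisfies $K(t)=K_a$. If also $q^+\le a$, Lemma 3 forces $L(t)>K_a-2\sqrt{K_a}$. By (B.3),
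$$
\limsup_GP(q^+\le a)\le Ce^{-sk(K_a-2\sqrt{K_a})}=a^{sk+o(1)}.
$$
Replacing $\xi$ by $-\xi$ gives the same bound for $q^-$. Letting $s\uparrow1$ and $k\uparrow\kappa$ proves (3.3). ∎

### B.3 Proof of Theorem 1 and the Last Claim of Theorem 2

Let $\mathcal F$ be the class of bounded, continuous, odd functions with $f(y)=y+o(y^2)$ at zero. It contains $\psi$, $\tanh$, $\sin$, and $f_0(y)=y/(1+y^2)$. Write $m_f(x)=\mathbb Ef(\xi/x)$, and let $\mathsf B(f)$ denote the statement $m_f(x)=o(h(x))$ as $x\to\infty$. Condition (3.2) is $\mathsf B(\psi)$.

**Lemma 4.** *Under Assumption 1(ii), $\mathsf B(\psi)$ implies $\mathsf B(\tanh)$, and $\mathsf B(\tanh)$ implies $\mathsf B(f)$ for every $f\in\mathcal F$.*

*Proof.* **Step 1.** Assume $\mathsf B(\psi)$. Let $\omega=-\tanh''$, which satisfies $0\le\omega(s)\le2s$ for $s\ge0$ and decays exponentially. Since $\tanh y=\int_0^\infty s\psi(y/s)\omega(s)\,ds$,
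$$
\frac{m_{\tanh}(x)}{h(x)}=\int_0^\infty s\,\omega(s)\frac{m_\psi(sx)}{h(x)}\,ds .
$$
The range $s\le1/x$ contributes $O(x^{-3}/h(x))=O(1/x)$. For $s>1/x$, we have $|m_\psi(sx)|\le Ch(sx)\le C\max\{1,s^{-2}\}h(x)$. The integrand tends to zero for each $s$, so dominated convergence gives $\mathsf B(\tanh)$.

**Step 2.** Assume $\mathsf B(\tanh)$. The partial fraction expansion of $\tanh$ reads
$$\frac\pi4\tanh\frac{\pi y}2=\sum_{n\text{ odd}}\frac1nf_0(y/n).$$
With $\mu$ the Möbius function, inversion gives
$$
f_0(y)=\frac\pi4\sum_{n\text{ odd}}\frac{\mu(n)}n\tanh\frac{\pi y}{2n}.
$$
The double series involved converges absolutely because $|f_0(y)|\le|y|$. We may take expectations term by term, by $\mathbb E|\tanh(\xi/z)|\le h(z)^{1/2}$ and (A.2). For any $\varepsilon>0$ and large $x$, it follows that
$$
|m_{f_0}(x)|\le\varepsilon\sum_{n\ge1}\frac{h(2nx/\pi)}n\le\varepsilon\,\frac{\pi^2}4\,h(x)\sum_{n\ge1}n^{-1-\gamma}.
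$$
This proves $\mathsf B(f_0)$.

**Step 3.** Consider the measures
$$\nu_x(dy)=\frac1{h(x)}\,\frac{y^2}{1+y^2}\,P(\xi/x\in dy),\qquad x\ge x_0 .$$
They have mass at most one. They are tight, since $\nu_x(|y|>B)\le h(Bx)/h(x)\le B^{-\gamma}$ for $B\ge1$. Let $\nu$ be any weak limit along a sequence $x\to\infty$. For $s>1$, direct calculation gives
$$
\frac{s\,m_{f_0}(sx)-m_{f_0}(x)}{h(x)}=(s^2-1)\int\frac y{s^2+y^2}\,\nu_x(dy).
$$
The left side tends to zero by Step 2. Hence
$$
0=\int\frac y{s^2+y^2}\,\nu(dy)=\int_0^\infty e^{-su}\Big\{\int\sin(uy)\,\nu(dy)\Big\}du\qquad\text{for all }s>1 .
$$
By uniqueness of Laplace transforms, the Fourier transform of $\nu$ is real, so $\nu$ is symmetric.

For $f\in\mathcal F$, let $\bar f(y)=\{f(y)-f_0(y)\}(1+y^2)/y^2$ and $\bar f(0)=0$. This function is bounded, continuous, and odd, so it integrates to zero under every such $\nu$. Therefore $\{m_f(x)-m_{f_0}(x)\}/h(x)=\int\bar f\,d\nu_x\to0$. ∎

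We now prove the cycle (a) ⇒ (b) ⇒ $\kappa=1$ ⇒ (c) ⇒ (a). The first implication is immediate, and the second follows from (3.3).

Suppose that $\kappa=1$, and fix $k\in(0,1)$. For small $t$ of either sign, $M_t(k)\le1$ and (B.2) give $k\,\mathbb E\tanh(t\xi)\le(1-k)b(t)$. Hence
$$\limsup_{x\to\infty}|m_{\tanh}(x)|/h(x)\le(1-k)/k .$$
Letting $k\uparrow1$ gives $\mathsf B(\tanh)$, and Lemma 4 gives (c).

Finally, suppose that (c) holds. Lemma 4 gives $\mathsf B(\sin)$. Together with (A.2), this yields $G\operatorname{Im}\varphi(u/A_G)\to0$ for every $u$.

Fix $J\ge1$. Define $D_0^\circ,\dots,D_J^\circ$ like $D_0,\dots,D_J$, but with each $\xi_g$ multiplied by a further independent Rademacher sign. The resulting $J+1$ sign vectors are i.i.d., so $(D_j^\circ)$ is exchangeable. Put $W=u_0+\sum_{j=1}^Ju_jw_1^j$. At $(u_0,\dots,u_J)$, the characteristic functions of $(D_j)$ and $(D_j^\circ)$ are
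$$[\mathbb E\varphi(W/A_G)]^G\qquad\text{and}\qquad[\mathbb E\operatorname{Re}\varphi(W/A_G)]^G .$$
They differ by at most $G\,\mathbb E|\operatorname{Im}\varphi(W/A_G)|$, which tends to zero because $W$ takes finitely many values.

Every subsequential limit of $(D_0,\dots,D_J)$ is thus exchangeable. By Lemma 2, it has no ties in absolute value. Consequently,
$$
\mathbb E(1-q_G)^J=P\big(|D_j|<|D_0|\text{ for }j=1,\dots,J\big)\to\frac1{J+1}.
$$
These are the moments of the uniform law on $[0,1]$. Hence $q_G$ is asymptotically uniform, and so is $\hat q_G$ by Lemma 2. ∎

### B.4 Proof of Theorem 3

If $\alpha=2$, then $P(|\xi|>x)=o(h(x))$ and (A.2) holds with $\gamma=3/2$. Since $\mathbb E\xi=0$,
$$|m_\psi(x)|\le x^{-1}\int_x^\infty P(|\xi|>y)\,dy=o(h(x)),$$
and Theorem 1 applies. Now let $\alpha<2$ and $\beta=|2p-1|$.

**Step 1 (the equation).** For $k\in[0,2]$ and $y>0$, define
$$
n_k(y)=\frac{\sinh((1-k)y)}{\cosh^{1+k}y},\qquad e_k(y)=1-\frac{\cosh((1-k)y)}{\cosh^{1+k}y}.
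$$
Note that $e_k>0$ for $k>0$. Let $F_k(y)=(1+\tanh y)^k-1-ky$. For $y>0$,
$$F_k'(y)=-k\{e_k(y)+n_k(y)\},\qquad -F_k'(-y)=k\{e_k(y)-n_k(y)\}.$$
Both are $O(\min\{y,1\})$. Since $\mathbb E\xi=0$,
$$
M_t(k)-1=\int_0^\infty\{F_k'(y)P(t\xi>y)-F_k'(-y)P(t\xi<-y)\}\,dy .
$$

Divide by $P(|t\xi|>1)$. On compact subsets of $(0,\infty)$, regular variation and dominated convergence apply. Lemma 5(b) makes the two ends of the integral uniformly small. The ratio therefore converges to
$$k\int_0^\infty\{\pm(1-2p)e_k-n_k\}\,y^{-\alpha}dy\qquad\text{as }t\to0^\pm .$$
The larger of these two limits is
$$
\Psi(k)=k\int_0^\infty(\beta e_k-n_k)\frac{dy}{y^\alpha}
=\alpha\int_0^\infty\Big\{\frac{1-\beta}2F_k(y)+\frac{1+\beta}2F_k(-y)\Big\}\frac{dy}{y^{1+\alpha}},
$$
where the second form comes from integration by parts.

The second form shows that $\Psi$ is strictly convex with $\Psi(0)=0$. The first gives
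$$\lim_{k\downarrow0}\frac{\Psi(k)}k=-\int_0^\infty\frac{\tanh y}{y^\alpha}\,dy<0,\qquad\Psi(1)=\beta\int_0^\infty\frac{\tanh^2y}{y^\alpha}\,dy .$$
Hence $\Psi$ has exactly one positive zero, which lies in $(0,1]$, and $\Psi$ changes from negative to positive there. By the definition of $\kappa$, this zero is $\kappa$. This proves (3.4) and shows that $\kappa=1$ if and only if $\beta=0$. Theorems 1 and 2 then give the first claim.

**Step 2 (all large sample sizes).** For $k\in(\kappa,2)$, we have $M_t(k)>1$ for all small $t$ of one sign. The function $\eta$ in Step 1 of Appendix B.2 is continuous and positive there, and tends to zero. For every large $G$, we can thus choose $t$ with $G\eta(t)=\ell$. The lower bound of that step then holds for all large $G$.

**Step 3 (monotonicity).** For $k>0$, $\Psi(k)$ is strictly increasing in $\beta$, so $\kappa$ is strictly decreasing in $\beta$.

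Let $\beta>0$, $k\in(0,1)$, and $c=1-k$. Then $e_k/n_k=(\cosh^{1+k}y-\cosh cy)/\sinh cy$. Its numerator and denominator vanish at zero, and the ratio of their derivatives is
$$
\tanh(cy)\Big\{\frac{(1+k)\cosh^ky\,\sinh y}{c\sinh cy}-1\Big\}.
$$
This is a product of positive, strictly increasing functions. By the monotone form of l'Hôpital's rule, $e_k/n_k$ is strictly increasing.

At $k=\kappa(\alpha)$, the function $\beta e_k-n_k$ therefore changes sign exactly once, from negative to positive, at some $y_0$. For $\alpha'\in(\alpha,2)$,
$$
\int_0^\infty(\beta e_k-n_k)\,y^{-\alpha}\{(y/y_0)^{\alpha-\alpha'}-1\}\,dy<0 .
$$
Combined with (3.4), this says that $\Psi(\kappa(\alpha))<0$ at index $\alpha'$. Hence $\kappa(\alpha')>\kappa(\alpha)$.

For the limits, fix $k\in(0,1)$. As $y\to\infty$, $e_k\to1$ and $n_k$ decays exponentially, so $\Psi(k)\to+\infty$ as $\alpha\downarrow1$. As $y\to0$, $n_k\sim cy$ and $e_k=O(y^2)$, so $\Psi(k)\to-\infty$ as $\alpha\uparrow2$. ∎

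### B.5 Proof of Theorem 4

**Step 1 (independent blocks).** By Lemma 5(d), the largest atom of $\Sigma_n$ tends to zero, and for $j\ge0$ and $\varepsilon>0$,
$$
\sup_x|P(\Sigma_{n+j}\le x)-P(\Sigma_n\le x)|\le C(n^{-1/2}+2\varepsilon)+P(|\Sigma_j|>\varepsilon\sqrt n).
$$
For fixed $B$, the strong law gives $\max_{j\le B\sqrt n}|\Sigma_j|/\sqrt n\to0$. Hence the Kolmogorov distance between the laws of $\Sigma_{n'}$ and $\Sigma_n$ tends to zero uniformly over $|n'-n|\le B\sqrt n$.

Fix $J$ and draw $J$ independent sign vectors. For $\sigma\in\{\pm1\}^J$, let $W_\sigma$ be the sum of those $\xi_g$ with $(w_g^1,\dots,w_g^J)=\sigma$. Given the signs, the $W_\sigma$ are independent, and each has $G/2^J+O_p(\sqrt G)$ terms.

Consider an event that is monotone in each $W_\sigma$. Its one-dimensional sections are half-lines, so changing the law of one block changes its probability by at most the Kolmogorov distance between the two laws. At a cost of $o(1)$, we may thus take the $W_\sigma$ to be i.i.d. copies of $\Sigma_{\lfloor G/2^J\rfloor}$ in such events.

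Let $u_G=P^*(\sum_gw_g\xi_g<\Sigma_G)$. The bootstrap law is symmetric, and $P(\sum_gw_g\xi_g=\Sigma_G)\to0$ by the bound on atoms. Therefore
$$
1-q_G=|2u_G-1|+o_p(1),\qquad\mathbb Eu_G^J=P\Big(\sum_{\sigma:\,\sigma_j=-1}W_\sigma>0\text{ for }j=1,\dots,J\Big).\tag{B.4}
$$
The last event is monotone.

**Step 2 (the identities).** With $J=1$ and $n'=\lfloor G/2\rfloor$,
$$
\mathbb E(1-q_G)=P(W_+W_->0)=P(\Sigma_{n'}>0)^2+P(\Sigma_{n'}<0)^2+o(1)=\tfrac12+\tfrac12\Delta_{n'}(0)^2+o(1).
$$
Since $\int_0^1P(q_G\le a)\,da=\mathbb E(1-q_G)$, this is (4.1).

Next let $W_1,W_2,W_3$ be i.i.d. copies of $\Sigma_n$ with $n=\lfloor G/4\rfloor$, and put $s_{ij}=\operatorname{sgn}(W_i+W_j)$. Evaluating both $\mathbb Eu_G$ and $\mathbb Eu_G^2$ with the blocks for $J=2$ gives
$$\mathbb E(1-q_G)^2=\mathbb E(2u_G-1)^2+o(1)=\mathbb E[s_{12}s_{13}]+o(1).$$

With probability tending to one, the $|W_i|$ are distinct and nonzero. Let $\epsilon_1$ and $\epsilon_2$ be the signs of the largest and second largest $W_i$ in absolute value. The three signs $s_{ij}$ are then $\epsilon_1,\epsilon_1,\epsilon_2$ in some order, so
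$$s_{12}s_{13}+s_{12}s_{23}+s_{13}s_{23}=1+2\epsilon_1\epsilon_2 .$$
Splitting according to which $|W_i|$ is smallest gives
$$
\mathbb E[\epsilon_1\epsilon_2]=3\,\mathbb E\big[\operatorname{sgn}W_2\operatorname{sgn}W_3;\ |W_2|,|W_3|>|W_1|\big]+o(1)=3\,\mathbb E[\Delta_n(|W_1|)^2]+o(1).
$$
Hence $\mathbb E(1-q_G)^2=\frac13+2\mathbb E[\Delta_n(|\Sigma_n|)^2]+o(1)$. Since $\int_0^1(1-a)P(q_G\le a)\,da=\frac12\mathbb E(1-q_G)^2$, this is (4.2).

**Step 3 ((a) implies (c)).** Under (a), the reverse Fatou lemma and (4.2) give $\mathbb E[\Delta_n(|\Sigma_n|)^2]\to0$. Suppose that $|\Delta_n(x)|\ge2\varepsilon$ for some $x\ge0$. Then $P(|\Sigma_n|>x)\ge2\varepsilon$. Let $x'$ be the smallest number with $P(x<|\Sigma_n|\le x')\ge\varepsilon$.

On $(x,x')$ we have $|\Delta_n|\ge\varepsilon$. The variable $|\Sigma_n|$ falls in this interval with probability at least $\varepsilon-\omega_n$, where $\omega_n\to0$ is its largest atom. Thus $\mathbb E[\Delta_n(|\Sigma_n|)^2]\ge\varepsilon^2(\varepsilon-\omega_n)$, which is impossible for large $n$.

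**Step 4 ((c) implies (b)).** Under (c), the Kolmogorov distance between the laws of $\Sigma_n$ and of $\Sigma_n$ times an independent Rademacher sign tends to zero. In (B.4), we may therefore take the $W_\sigma$ to be i.i.d. and symmetric.

Put $Z_0=\sum_\sigma W_\sigma$ and $Z_j=\sum_\sigma\sigma_jW_\sigma$. Permuting the coordinates of $\sigma$ permutes $Z_1,\dots,Z_J$. The substitution
$$W'_{(\sigma_1,\sigma_1\sigma_2,\dots,\sigma_1\sigma_J)}=\sigma_1W_\sigma$$
preserves the joint law of the blocks, exchanges $Z_0$ with $Z_1$, and fixes the other $Z_j$. Hence $(Z_0,\dots,Z_J)$ is exchangeable. Ties have vanishing probability by the bound on atoms.

The event in (B.4) is $\{Z_j<Z_0\text{ for all }j\ge1\}$, so $\mathbb Eu_G^J\to1/(J+1)$. Thus $u_G$ is asymptotically uniform, and so is $q_G$ by (B.4). Finally, (b) trivially implies (a). ∎

## C Auxiliary Results from the Literature

**Lemma 5.** *Let $\xi$ be non-degenerate, and write $\overline F(x)=P(|\xi|>x)$.*

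*(a) (Feller, 1971, Section XVII.5.) The law of $\xi$ is attracted to the normal law if and only if $\overline F(x)=o(h(x))$. It is attracted to a stable law of index $\alpha<2$ if and only if $\overline F$ is regularly varying with index $-\alpha$ and the limit $p$ exists.*

*(b) (Karamata's theorem; Feller, 1971, Section VIII.9.) If $\overline F$ is regularly varying with index $-\alpha\in(-2,-1)$, then*
$$\int_0^xy\overline F(y)\,dy\sim\frac{x^2\overline F(x)}{2-\alpha},\qquad\int_x^\infty\overline F(y)\,dy\sim\frac{x\overline F(x)}{\alpha-1}.$$

*(c) (The stable limit theorem and Zolotarev, 1986, Chapter 2.) If $\mathbb E\xi=0$ and $\xi$ is attracted to a stable law of index $\alpha\in(1,2)$, then*
$$P(\Sigma_n>0)\to\frac12+\frac1{\pi\alpha}\arctan\Big((2p-1)\tan\frac{\pi\alpha}2\Big).$$

*(d) (The Kolmogorov–Rogozin inequality; Petrov, 1995, Chapter 2.) There is $C$, depending only on the law of $\xi$, such that $\sup_xP(x\le\Sigma_n\le x+\ell)\le C(1+\ell)/\sqrt n$ for all $n\ge1$ and $\ell\ge0$.*
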